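# Pandora's Problem with Deadlines and Time Slots: The Price of Planning Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pandora's problem with deadlines and time slots, boxes can be inspected only on certain days and their rewards expire. The known constant-factor algorithms plan ahead: they choose a feasible set of boxes, fix a calendar for it, and stop at a threshold. The best guarantee obtained in this way is $1/2$.

We bound what can be gained by dropping these commitments one at a time. Our bounds compare with the optimal strategy of the same model and hold regardless of running time. With deadlines, threshold strategies guarantee exactly $1/2$. With time slots, or with deadlines that restrict only inspection, a fixed calendar guarantees exactly $1/2$ even under the best stopping rule; the previous bound was $0.778$. In the same two settings, fixing only the set of boxes guarantees at most $0.701$. When every box has a single slot, a fixed set guarantees at least $1-1/e$, and exactly $e/(e+1)$ if there are two days. In that case, listing $s$ boxes per day loses a $(1+o(1))/(2s)$ fraction in the worst case. Finally, with time slots, no algorithm that accesses the distributions only through reservation values and expected maxima beats $1/2$.

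## Introduction

An employer who searches for a candidate pays for every interview and would like to hire the best person seen. Weitzman (1979) solved this problem when candidates can be interviewed in any order and wait indefinitely. Berger et al. (2024) gave each candidate a *deadline* for being hired and, more generally, a set of *time slots* for being interviewed.

Their algorithm makes three commitments before the first interview. It draws up a *shortlist* of candidates who can all be scheduled, it fixes a *calendar* for them, and it sets a *threshold* at which to stop. It computes these from reservation values and an oracle for expected maxima. The result is a $0.15$-approximation, and Berger et al. ask whether efficient algorithms can do better. For deadlines, Amanatidis et al. (2025) obtained $1/4-\varepsilon$ and Qin et al. (2026) obtained $1/2$, with strategies of the same form.

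Such commitments are useful in practice, since candidates have to be invited in advance. In this work we ask which of them an employer must give up in order to move past $1/2$.

**Our results.** We begin with the threshold. The factor $1/2$ was known to be tight against a benchmark that may collect expired rewards. We show that it is tight against the true optimum.

**Result 1** (see Theorem 1 and Corollary 1)**.** In Pandora's Problem with Deadlines, threshold strategies guarantee exactly $1/2$, even if all costs are zero.

Our main result is that, with time slots, no other stopping rule does better.

**Result 2** (see Theorem 2 and Corollary 1)**.** With time slots, and also with deadlines that restrict only inspection, strategies that fix a calendar guarantee exactly $1/2$. This holds even if they stop optimally, recall earlier rewards, and may cancel any fixed number of inspections.

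For these strategies, Qin et al. (2026) left a gap between $1/2$ and $0.778$. Result 2 closes it in both settings. It does not apply when deadlines also make rewards expire and there are no time slots.

Next we keep only the shortlist, and allow any adaptive strategy on the listed boxes.

**Result 3** (see Theorems 3, 4 and 6, and Corollary 2)**.** In the two settings of Result 2, strategies that fix a feasible shortlist guarantee at most $0.701$. If every box has a single slot, they guarantee at least $1-1/e$, and exactly $e/(e+1)$ when there are two days. With single slots and $s$ boxes listed per day, the worst-case loss is between $1/(2s+3)$ and $1/(2s)$.

The last result allows every strategy and restricts only the access to the distributions.

**Result 4** (see Theorem 5)**.** With time slots, no algorithm that accesses the distributions only through the reservation values and the exp-max oracle guarantees more than $1/2$, even with unlimited exact queries.

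**Technical Challenges and Techniques.** Existing analyses replace the value $V_i$ of a box by $Y_i=\min\{V_i,r_i\}$, where $r_i$ is its reservation value, and then forget the costs. Most of our instances exploit what this step hides. A box with a huge value and an almost equally huge cost has a small $Y_i$. Once it is opened, however, its huge value decides which later boxes are still worth anything.

We use this in three ways. If such a value arrives at an unpredictable time, a fixed calendar goes on paying for inspections that have become useless. If its magnitude is random, a fixed shortlist contains the wrong follow-up box. And by matching moments, we can hide the right follow-up box from the oracle.

On the positive side, we show that with single slots all the rewards seen so far, each with its own deadline, are summarized by one number. The gain from every box is a non-increasing function of that number. Choosing a shortlist then reduces to rounding an unknown point of $[0,1]$ down to one of $s$ points, and the same rounding problem drives our two-day lower bound.

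**Related Work.** The closest work is Qin et al. (2026), who prove two limits besides their algorithm. First, strategies that decide immediately cannot beat $1/2$ against a benchmark that may collect expired rewards. On their instance, a threshold strategy is optimal when expiry applies to both sides. Second, fixed calendars cannot beat $0.778$, even with a common deadline. That zero-cost instance mixes boxes that often give a small value with boxes that rarely give a large one, and we reuse the mixture inside Theorem 4.

Rare large values go back to the tight example for the prophet inequality (Krengel and Sucheston 1978). The three-point distributions of Theorem 1 follow an example of Samuel-Cahn (1984). Nanda Kishore B (2026) uses large groups of identical boxes to hold a class of fixed lists to $1/2$ in a different model, where boxes disappear at random. The distributions that give the constant $1/e$ in Lemma 3 come from minimax-regret pricing (Bergemann and Schlag 2008). Without costs and expiry, the factor $1-1/e$ in Result 3 follows from the adaptivity gap of Asadpour and Nazerzadeh (2016); our proof allows both.

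## Model and Preliminaries

There are $m$ days and $n$ boxes. Box $i$ has a value $V_i\ge0$, a cost $c_i\ge0$, a deadline $d_i$ and a set of slots $T_i\subseteq[m]$. The values are independent and have finite means. On day $t$ a strategy may open one unopened box $i$ with $t\in T_i\cap[d_i]$, paying $c_i$ and observing $V_i$. It may then halt, and it must halt by day $m$.

On halting at day $t$, it receives as its *reward* the largest value of an opened box with $d_i\ge t$, or $0$ if there is none. Its utility is the expected reward minus the expected cost, and $\mathrm{OPT}$ is the largest utility of any strategy.

The reservation value $r_i$ is the smallest solution of $\mathbb E[(V_i-r_i)^+]=c_i$, or $\infty$ if there is none. We write $Y_i=\min\{V_i,r_i\}$.

**Special cases.** The model above is Pandora's Problem with Time Slots. We consider three families of instances within it.

- *Deadlines*: $T_i=[m]$ for every $i$.
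- *Inspection deadlines*: every $T_i$ is an initial segment of $[m]$, and $d_i=m$. This is the EXP-SEQ relaxation of deadlines in Berger et al. (2024), and the deferred-until-stopping model of Qin et al. (2026).
- *Single slots*: $|T_i|=1$ for every $i$, with arbitrary deadlines.

We allow idle days throughout. Forbidding them in the first two families would not affect our lower bounds, since the good strategies we exhibit never idle.

**Classes of strategies.** A *calendar* assigns distinct days to some of the boxes, with the day of box $i$ in $T_i\cap[d_i]$. A set of boxes is *feasible* if it has a calendar. The following strategies may all be randomized, and all receive the best unexpired value when they halt.

- A *threshold strategy* fixes a calendar and a number $\tau$. It follows the calendar until it sees a value above $\tau$ or the calendar ends. At a value equal to $\tau$ it may halt or continue, by any rule.
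- A *calendar strategy* fixes a calendar, follows it, and halts by an arbitrary rule. With *$k$ cancellations*, it may also adaptively leave up to $k$ scheduled boxes unopened and carry on.
- An *$s$-shortlist strategy* fixes a union of $s$ feasible sets, and then runs any strategy that opens only these boxes. For $s=1$ we call it a *shortlist strategy*.

Threshold strategies are calendar strategies. Calendar strategies, with any number of cancellations, are shortlist strategies. The *guarantee* of a class on a family of instances is the infimum, over instances with $\mathrm{OPT}>0$, of the best utility in the class divided by $\mathrm{OPT}$.

**Example 1.** On day 1 there is a box worth $0$ or $100$ with equal probability, at cost $49.5$. On day 2 there are two free boxes: $a$ is worth $1$, and $b$ is worth $10^4$ with probability $1/20000$ and $0$ otherwise. Nothing expires. Opening the first box, then $a$ after a $0$ and $b$ after a $100$, gives utility $0.5+0.5+0.2475=1.2475$. A shortlist contains only one of $a$ and $b$, and yields at most $1$.

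**The factor 1/2.** Qin et al. (2026) prove the next lemma for deadlines. Their argument applies to time slots without change, and we include it for completeness.

**Lemma 1** (Qin et al. 2026)**.** Every instance has a threshold strategy with utility at least $\mathrm{OPT}/2$.

*Proof.* For $\tau\ge0$ let $w_i(\tau)=\mathbb E[(Y_i-\tau)^+]$, and let $W(\tau)$ be the largest total weight of a feasible set. Given any strategy, let $I_i$ and $A_i$ indicate that box $i$ is opened and chosen, respectively. Since $A_i\le I_i$ and $I_i$ is independent of $V_i$, we have $\mathbb E[A_iV_i-I_ic_i]\le\mathbb E[A_iY_i]$ (Kleinberg, Waggoner, and Weyl 2016). The utility is therefore at most $\tau+\sum_i\mathbb E[I_i]w_i(\tau)\le\tau+W(\tau)$.

By continuity, choose $\tau$ with $W(\tau)=\tau$. Schedule a feasible set of maximum weight in which all weights are positive, and halt at the first value that is at least $\tau$. A scheduled box has $r_i>\tau$, so
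$$\mathbb E[V_i\mathbb I_{\{V_i\ge\tau\}}]-c_i=\tau\Pr(V_i\ge\tau)+w_i(\tau).$$
Let $P$ be the probability that some scheduled value reaches $\tau$. Each box is opened with probability at least $1-P$, so the utility is at least $P\tau+(1-P)W(\tau)=\tau\ge\mathrm{OPT}/2$. $\square$

**Long shots.** A *long shot* of value $h\ge1$ and mean $\mu\le 1$ is a free box worth $h$ with probability $\mu/h$, and $0$ otherwise.

**Lemma 2.** Suppose that the best value so far is $v$, and that we open long shots of common value $h$ and total mean $\mu\le1$. The expected increase of the best value is at most $\mu$ and at least $\mu\,(1-(v+1)/h)$. It is $0$ if $v\ge h$.

*Proof.* The increase is $(h-v)^+$ times the probability of a success. This probability lies between $x-x^2/2$ and $x$, where $x=\mu/h$. $\square$

**Rounding to $s$ points.** For a finite set $\Theta\subseteq[0,1]$, let $\lfloor u\rfloor_\Theta$ be the largest element of $\Theta\cup\{0\}$ that does not exceed $u$. Define
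$$\kappa_1^+=\kappa_1^-=\frac1e,\qquad \kappa_s^+=\frac1{2s}\quad\text{and}\quad\kappa_s^-=\frac1{2s+2}\quad\text{for }s\ge2.$$

**Lemma 3.** For every $s\ge1$ the following hold.

(a) There is a random set $\Theta\subseteq(0,1]$ of size $s$ such that $\mathbb E[u-\lfloor u\rfloor_\Theta]\le\kappa_s^+$ for every $u\in[0,1]$.

(b) There is a random variable $U\in[0,1]$ such that $\mathbb E[U-\lfloor U\rfloor_\Theta]\ge\kappa_s^-$ for every set $\Theta$ of size at most $s$.

*Proof.* Let $s=1$. For (a), draw the single point with density $1/\theta$ on $[1/e,1]$. Then $\mathbb E\lfloor u\rfloor_\Theta=(u-1/e)^+$. For (b), let $\Pr(U\ge u)=\min\{1,1/(eu)\}$ on $(0,1]$. Then $\mathbb E[U]=2/e$, while $\theta\Pr(U\ge\theta)\le1/e$ for every $\theta$.

Let $s\ge2$. For (a), take $\Theta=\{(j-\xi)/s:j\in[s]\}$ with $\xi$ uniform on $[0,1)$. The error is at most the distance from $u$ down to the lattice $(\mathbb Z-\xi)/s$, which is uniform on $[0,1/s)$. For (b), let $U$ be uniform. The set $\Theta$ cuts $[0,1]$ into at most $s+1$ intervals. The expected error is half the sum of their squared lengths, which is at least $1/(2s+2)$. $\square$

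## Our Lower Bounds

We treat the threshold, the calendar, the shortlist and the oracle in turn. A randomized strategy is a mixture of deterministic ones, so we may fix its threshold, calendar or shortlist. We repeatedly use that the decision to open a box is independent of the value inside it.

**Fixing the threshold.** With deadlines alone, a strategy can reorder the boxes, and it can recall a reward at the end of its calendar. Groups of doubling size make both options nearly useless.

**Theorem 1.** For every $\varepsilon>0$ there is an instance with deadlines and zero costs on which every threshold strategy has utility at most $(1/2+\varepsilon)\mathrm{OPT}$.

*Proof.* Let $N$ be a large integer and $H=N^4$. There are $N^4$ groups. Group $j$ has $2^j$ boxes with deadline $D_j=2^{j+1}-2$, and we set $D_0=0$ and $m=n$. Give each box of group $j$ the *weight* $\omega=2^{-j}$, so that every group has weight $1$. Such a box is worth
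$$H\ \text{ with probability }\frac{\omega}{N^4H},\qquad v_j=1+\frac1{jN}\ \text{ with probability }\frac{\omega}{N^2},$$
and $0$ otherwise. Since $D_j<2^{j+1}$, every calendar has the following property:

$(\ast)$ The boxes of groups after $j$ that are scheduled by day $D_j$ have total weight at most $1$.

*A good strategy.* Open all boxes group by group, which meets the deadlines. Halt at $H$, and in the last $N^3$ groups halt at any positive value. The probability $P_H$ of finding $H$ before these groups satisfies $HP_H\to1$ as $N\to\infty$. The last $N^3$ groups contain a positive value with probability at least $1-e^{-N}$. Hence
$$\mathrm{OPT}\ge HP_H+(1-P_H)(1-e^{-N})=2-o(1).$$

*Threshold strategies.* Fix a calendar and a threshold $\tau$. Let $j^*$ be the first group with $v_{j^*}\le\tau$, or the last group if there is none. Then $v_j>\tau$ for $j<j^*$, and $v_j<\tau$ for $j>j^*$. Call the groups before $j^*$ *early*. Let $E$ be the event that the strategy opens a box of an early group $j$ and finds $v_j$. On $E$ it halts at once, hence by day $D_{j^*-1}$.

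The value $H$ contributes at most $N^{-4}\sum_i\Pr(i\text{ is opened})\,\omega_i$ to the utility. We split this sum into three parts.

- Early boxes give at most $N^2$, because $\Pr(E)=N^{-2}\sum_{i\text{ early}}\Pr(i\text{ is opened})\,\omega_i$.
- Other boxes scheduled by day $D_{j^*-1}$ give at most $1$, by $(\ast)$.
- The remaining boxes are opened only if $E$ fails, and give at most $N^4(1-\Pr(E))$.

Now suppose that the reward is some $v_j$. If $j<j^*$, then $E$ occurred. The case $j=j^*$ has probability at most $N^{-2}$. If $j>j^*$, then the reward is below $\tau$, so the strategy ran to the last day $T$ of its calendar.

In the last case, let $\ell$ be the first group with $D_\ell\ge T$. Only groups $\ell$ and later are unexpired. By $(\ast)$, their scheduled boxes have weight at most $2$, so this case has probability at most $2N^{-2}$.

In total, the utility is at most
$$\frac{N^2+1}{N^4}+1-\Pr(E)+\Big(1+\frac1N\Big)\Big(\Pr(E)+\frac3{N^2}\Big)\le1+O(1/N).\qquad\square$$

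**Fixing the calendar.** The next instance has two phases. The first offers many costly boxes, of which only the first success is useful. The second offers long shots. To profit from both phases, a strategy must leave the first at a time it cannot predict.

**Theorem 2.** For every $\varepsilon>0$ and every integer $k\ge0$, there is an instance with inspection deadlines on which every calendar strategy with $k$ cancellations has utility at most $(1/2+\varepsilon)\mathrm{OPT}$. The instance has $O_\varepsilon(k+1)$ boxes.

*Proof.* For a large integer $N$, put
$$p=\frac1{(k+1)N},\qquad L=(k+1)N^2,\qquad K=1+\frac1p,\qquad m=L+NL.$$
There are $L$ *costly boxes* with slots $[L]$. Each costs $1$ and is worth $K$ with probability $p$, and $0$ otherwise. There are also $NL$ long shots with slots $[m]$, each of value $NK$ and mean $1/(NL)$.

Consider any strategy. Let $P$ be the probability that it finds a success in a costly box. Let $X$ count the costly boxes it opens up to and including the first success, or all those it opens if there is no success. Let $X'$ count those it opens after the first success. Then $P=p\,\mathbb E[X]$, so the best value among the costly boxes, net of their costs, has expectation
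$$KP-\mathbb E[X]-\mathbb E[X']=P-\mathbb E[X'].\tag{1}$$

*A good strategy.* Open costly boxes until one succeeds or none is left, and then open all the long shots. Here $X'=0$ and $P\ge1-e^{-N}$. By (1) and Lemma 2, $\mathrm{OPT}\ge2-e^{-N}-2/N$.

*Calendar strategies.* Fix a calendar, and let $R$ be the event that the strategy continues past day $L$. Long shots scheduled by day $L$ have total mean at most $1/N$. The others have total mean at most $1$, and are opened only on $R$. By (1), the utility is at most
$$P-\mathbb E[X']+\frac1N+\Pr(R).\tag{2}$$

On $R$, one of three things happens.

- No costly box was opened successfully. This has probability $1-P$.
- The first success is among the last $k+1$ costly boxes of the calendar. This has probability at most $(k+1)p=1/N$.
- More than $k$ costly boxes are scheduled after the first success. They cannot all be cancelled, so $X'\ge1$.

Thus $\Pr(R)\le1-P+1/N+\mathbb E[X']$, and (2) is at most $1+2/N$. The choice of $N$ depends only on $\varepsilon$, and $n=(k+1)(N^2+N^3)$. $\square$

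In particular, beating $1/2$ by a constant may require cancelling a constant fraction of all boxes. Together with Lemma 1, the two theorems give exact guarantees.

**Corollary 1.** The guarantee of threshold strategies is exactly $1/2$ for deadlines, also when costs are zero. For every fixed $k$, the guarantee of calendar strategies with $k$ cancellations is exactly $1/2$, both for inspection deadlines and for time slots.

**Fixing the shortlist.** Unlimited cancellations defeat the previous instance. We therefore make the magnitude of the costly value random. We call the box that holds it the *scout*, and we set its cost so that a shortlist strategy gains nothing by opening it.

**Theorem 3.** For every $s\ge1$ and $\varepsilon>0$, there is a two-day instance with single slots on which every $s$-shortlist strategy has utility at most $\big(\frac1{1+\kappa_s^-}+\varepsilon\big)\mathrm{OPT}$.

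*Proof.* Take $U$ from Lemma 3(b), and let $\psi=\mathbb E[U]-\kappa_s^-\in[0,1]$. Let $N$ and $K$ be large integers, and set $\beta_j=1-j/N$ for $0\le j\le N$. Define a random level $J$ by $\beta_J=\lfloor NU\rfloor/N$.

The scout has slot $1$, value $K^J\ge1$, and cost $\mathbb E[K^J]-(1-\psi)\ge0$. For each $j$ there is a long shot with slot $2$, value $K^{j+1}$ and mean $\beta_j$. All deadlines are $2$.

Opening the scout and then long shot $J$ gives, by Lemma 2,
$$\mathrm{OPT}\ge1-\psi+(1-2/K)\,(\mathbb E[U]-1/N).$$
The right-hand side tends to $1+\kappa_s^-$ as $N,K\to\infty$.

An $s$-shortlist contains at most $s$ long shots. Let $\Theta$ be the set of their means. A strategy that skips the scout opens at most one long shot and gets at most $1$. After the scout, long shot $j$ adds nothing unless $j\ge J$, that is, unless $\beta_j\le\beta_J$. So day $2$ adds at most $\lfloor\beta_J\rfloor_\Theta\le\lfloor U\rfloor_\Theta$, whose expectation is at most $\psi$. The utility is again at most $(1-\psi)+\psi=1$. $\square$

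For $s=1$ the bound is $e/(e+1)\approx0.731$, and Theorem 6 shows that two days cannot give less. With more days, we can add a second source of loss on the event that the scout is empty.

**Theorem 4.** There is an instance with single slots, and also one with inspection deadlines, on which every shortlist strategy has utility at most $0.701\cdot\mathrm{OPT}$.

*Proof.* Let $q=0.42$, and define
$$\alpha=\max_{x\ge0}\Big\{\tfrac43\big(1-e^{-5x/4}\big)+1-x\Big\}=\tfrac{23}{15}-\tfrac45\ln\tfrac53=1.12467\ldots,$$
$$\alpha'=\max_{x\ge0}\Big\{\tfrac43q\big(1-e^{-5x/4}\big)+\tfrac12(1-x)\Big\}=0.66-0.4\ln1.4=0.52541\ldots$$
Let $N,K,L$ be large integers, and let $m=L+1$. All deadlines are $m$.

The random level $J$ equals $0$ with probability $q$, and is otherwise uniform on $[N]$. For $0\le j\le N$, put $u_j=\Pr(J\le j)$ and $\beta_j=\min\{1,1/(2u_j)\}$. Note that $\beta_0=1$.

The scout has slot $1$. Its value $V_0$ is $0$ if $J=0$, and $K^J$ otherwise. Its cost is $\mathbb E[V_0]-(\alpha-\alpha')\ge0$. There are also $L$ copies of each of the following free boxes:

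- a *small box*, worth $4/3$ with probability $5/(4L)$ and $0$ otherwise;
- for each $0\le j\le N$, a long shot of *type $j$*, with value $K^{j+1}$ and mean $\beta_j/L$.

In the single-slot instance, the $t$-th copy of each has slot $t+1$. In the instance with inspection deadlines, all copies have slots $[m]$. In both, the scout can only be opened first, and a feasible set has at most $L+1$ other boxes.

*Shortlist strategies.* Suppose that the shortlist has $xL$ small boxes, and hence at most $(1-x)L+1$ long shots. Some listed small box is positive with probability $1-e^{-5x/4}+o(1)$, uniformly in $x$, as $L\to\infty$. A strategy that skips the scout therefore gets at most $\alpha+o(1)$.

Suppose that it opens the scout. Small boxes can exceed $V_0$ only if $J=0$. A long shot of type $j$ can exceed $V_0$ only if $J\le j$, so it adds at most $u_j\beta_j/L\le1/(2L)$ in expectation. The utility is at most $(\alpha-\alpha')+\alpha'+o(1)=\alpha+o(1)$.

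*A good strategy.* Open the scout. If $J=j\ge1$, open the $L$ long shots of type $j$. By Lemma 2 they add at least $(1-2/K)\beta_j$. As $N,K\to\infty$, the total contribution of these levels tends to
$$\int_q^1\min\Big\{1,\frac1{2u}\Big\}\,du=0.08+\tfrac12\ln2=0.42657\ldots$$

If $J=0$, open small boxes until one is positive, and spend the remaining days on long shots of type $0$. A positive small box is found with probability $P=1-(1-5/(4L))^L$, and the expected number of small boxes opened is $4LP/5$. By Lemma 2, the conditional reward is at least $\frac43P+(1-3/K)(1-\frac45P)$. As $K,L\to\infty$, this tends to
$$1+\tfrac8{15}\big(1-e^{-5/4}\big)=1.38053\ldots$$

Hence, for large parameters,
$$\mathrm{OPT}\ge0.5992+0.42\cdot1.3805+0.4265>1.6055,$$
while every shortlist strategy gets at most $1.1247$. The ratio is below $0.701$. $\square$

**Using only the oracle.** The exp-max oracle of Berger et al. (2024) returns $f(S)=\mathbb E[\max_{i\in S}Y_i]$. An *oracle algorithm* is given the costs, deadlines, slots and reservation values. It may evaluate $f$ exactly on every set, feasible or not, and it sees the values of the boxes it opens. It has no other access to the distributions, but may be fully adaptive and randomized.

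We build two distributions that the oracle cannot tell apart, although only one of them is useful after a given costly box.

**Theorem 5.** For every $\varepsilon>0$ and every oracle algorithm, there is a two-day instance with single slots on which the algorithm has utility at most $(1/2+\varepsilon)\mathrm{OPT}$.

*Proof.* Let $N$ be large, let $\eta=N^{-2}$, and let $\delta>0$ be small in terms of $N$. Put $p_j=\delta^{j+1}$ for $0\le j\le N$. Define $\Delta_N=1$ and
$$\Delta_j=-\prod_{0\le i<N,\ i\ne j}\frac{p_N-p_i}{p_j-p_i}\qquad(0\le j<N).$$
Lagrange interpolation at $p_0,\dots,p_{N-1}$, evaluated at $p_N$, gives
$$\sum_{j=0}^N\Delta_j(1-p_j)^k=0\qquad\text{for }0\le k\le N-1.\tag{3}$$
As $\delta\to0$, factors with $i<j$ tend to $1$ and factors with $i>j$ tend to $0$. So $\Delta_{N-1}\to-1$, and $\Delta_j\to0$ for $j<N-1$.

Let $\mu_{N-1}=1+\eta$, and let $\mu_j=\eta$ for all other $j$. Starting at $1$, lay out consecutive half-open intervals $I_0,\dots,I_N$ of lengths $\mu_j/p_j$. We define two tail functions $P$ and $Q$. Both equal $2\delta$ on $[0,1)$, and both vanish after $I_N$. On $I_j$ they are
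$$P(x)=p_j,\qquad Q(x)=p_j\,\frac{\mu_j+\Delta_j}{\mu_j}.$$

As $\delta\to0$, each ratio $(\mu_j+\Delta_j)/\mu_j$ tends to a positive constant, which is $1$ for $j=0$. So for small $\delta$, both functions are non-increasing, lie in $[0,1]$, and are positive up to the end of $I_N$. They are therefore the tails $\Pr(V>x)$ of two distributions with the same largest value.

Let $K$ be the left endpoint of $I_N$. Box $0$ has slot $1$, sure value $K$ and cost $K-1$, so $Y_0=1$. Boxes $1,\dots,N$ are free and have slot $2$. One of them, $i^*$, has tail $Q$, and the others have tail $P$. All deadlines are $2$. These $N$ boxes have the same reservation value, and $Y_i=V_i$.

We claim that $f$ is the same as if all $N$ boxes had tail $P$. This is clear on sets that omit $i^*$. Suppose that $S$ contains $i^*$ and $k$ other boxes of $[N]$. We have $P=Q$ on $[0,1)$, and $Y_0\le x$ for every $x\ge1$. So, whether or not $0\in S$, the difference between the two values of $f(S)$ is
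$$\int_1^\infty(1-P)^k(Q-P)\,dx=\sum_{j=0}^N\Delta_j(1-p_j)^k=0,$$
by (3).

Now choose $i^*$ uniformly at random. Everything the algorithm sees before its choice on day $2$ is independent of $i^*$. Both distributions have mean $1+(N+1)\eta+2\delta$, which bounds the utility of skipping box $0$.

The expected excess $\mathbb E[(V-K)^+]$ is $\eta$ under $P$ and $1+\eta$ under $Q$. So opening box $0$ yields at most $1+\eta+1/N$ on average over $i^*$. For some $i^*$, the algorithm therefore gets at most $1+O(1/N)$. Opening box $0$ and then box $i^*$ gives $2+\eta$. $\square$

## Our Algorithm for Single Slots

We now show that, with single slots, Theorem 3 is exact for $s=1$ and two days. We also show that it has the right leading term in $s$ for any number of days. Here an $s$-shortlist is a set with at most $s$ boxes per day. Discard boxes whose slot falls after their deadline, and let $B_t$ be the set of boxes with slot $t$.

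**Summarizing the past.** Opening box $i$ produces an *offer* $(V_i,d_i)$. The state is the set $\mathcal A$ of offers seen so far, which always includes the null offer $a_0=(0,m)$. Let $h_t(\mathcal A)$ be the reward for halting on day $t$.

Let $F_t(\mathcal A)$ be the optimal expected reward minus future costs, at the end of day $t$ and before the decision to halt. This is well defined because earlier choices do not affect which boxes are available later. We have $F_m=h_m$ and $\mathrm{OPT}=F_0(\{a_0\})$.

Put $\varphi_t(a)=F_t(\{a_0,a\})$. For $i\in B_t$, define
$$g_i(z)=\mathbb E\big[(\varphi_t(V_i,d_i)-z)^+\big]-c_i,\qquad G_t(z)=\max\Big\{0,\max_{i\in B_t}g_i(z)\Big\}.$$
These functions are non-increasing in $z$.

**Lemma 4.** For every $t$ and $\mathcal A$, we have $F_t(\mathcal A)=\max_{a\in\mathcal A}\varphi_t(a)$. Moreover, let $t\ge1$ and $z=F_t(\mathcal A)$. Then opening $i\in B_t$ in state $\mathcal A$ and continuing optimally has value $z+g_i(z)$, and
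$$F_{t-1}(\mathcal A)=\max\{h_{t-1}(\mathcal A),\ z+G_t(z)\}.\tag{4}$$

*Proof.* We use backward induction. The first claim is clear for $t=m$. If it holds for $t$, then $F_t(\mathcal A\cup\{a\})=\max\{z,\varphi_t(a)\}$. This gives the value of opening $i$, and hence (4).

The map $z\mapsto z+G_t(z)$ is non-decreasing, since it is the maximum of $z$ and the functions $\mathbb E[\max\{z,\varphi_t(V_i,d_i)\}]-c_i$. So each of the two terms in (4) equals the maximum, over $a\in\mathcal A$, of the same term for the state $\{a_0,a\}$. This is the first claim for $t-1$. $\square$

Write $b_t=\varphi_t(a_0)$ and $\Gamma_t=G_t(b_t)$. By (4), $b_{t-1}=b_t+\Gamma_t$, and $b_m=0$. Therefore
$$\mathrm{OPT}=\sum_{t=1}^m\Gamma_t.\tag{5}$$
Every state has $z=F_t(\mathcal A)\ge b_t$, and thus $0\le G_t(z)\le\Gamma_t$.

**Choosing the shortlist.** If $\Gamma_t=0$, list no box for day $t$. Otherwise draw a set $\Theta_t$ as in Lemma 3(a), independently for each day. For $\theta\in\Theta_t$, consider the sets
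$$\{z\ge b_t:\ g_i(z)\ge\theta\Gamma_t\},\qquad i\in B_t.$$
They are initial segments of $[b_t,\infty)$, so one of them contains all the others. List the corresponding box. It has $g_i(z)\ge\theta\Gamma_t$ at every $z\ge b_t$ with $G_t(z)\ge\theta\Gamma_t$.

**Running the search.** On day $t$, compute $z=F_t(\mathcal A)$. Open the listed box with the largest $g_i(z)$ if this number is positive, and stay idle otherwise. At the end of each day $t\ge0$, halt if the current state satisfies $F_t(\mathcal A)=h_t(\mathcal A)$.

**Theorem 6.** Every instance with single slots has an $s$-shortlist strategy with utility at least $(1-\kappa_s^+)\mathrm{OPT}$. If $m=2$, it has one with utility at least $\mathrm{OPT}/(1+\kappa_s^+)$.

*Proof.* Let $M_t$ be $F_t$ of the state at the end of day $t$, minus the costs paid so far, and freeze it when the strategy halts. Then $M_0=\mathrm{OPT}$, and $\mathbb E[M_m]$ is the utility.

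Suppose that the strategy plays day $t$, with current number $z$. Let $\gamma\ge0$ be the gain $g_i(z)$ of the box it opens, or $0$ if it idles. It did not halt after day $t-1$, so the maximum in (4) equals $z+G_t(z)$. By Lemma 4, the conditional expectation of $M_{t-1}-M_t$ is $G_t(z)-\gamma$.

If $\Gamma_t=0$, this loss is zero. Otherwise write $G_t(z)=u\Gamma_t$ with $u\in[0,1]$. The choice of the shortlist gives $\gamma\ge\lfloor u\rfloor_{\Theta_t}\Gamma_t$. Both $u$ and the event that day $t$ is played depend only on earlier days, so they are independent of $\Theta_t$. By Lemma 3(a),
$$\mathbb E[M_{t-1}-M_t]\le\kappa_s^+\Gamma_t.$$
Summing over $t$ and using (5) proves the first claim.

Now let $m=2$. The state on day $1$ is known in advance, so we can list an optimal box for that day and lose nothing there. This strategy has utility at least $\mathrm{OPT}-\kappa_s^+\Gamma_2$. Opening only the best box of day $2$, if that is profitable, has utility $\Gamma_2$. The better of the two has utility at least $\mathrm{OPT}/(1+\kappa_s^+)$. $\square$

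Theorems 3, 4 and 6 combine as follows.

**Corollary 2.** With single slots, the guarantee of shortlist strategies lies between $1-1/e$ and $0.701$, and it is exactly $e/(e+1)$ on two-day instances. For every $s\ge1$, the guarantee of $s$-shortlist strategies with single slots lies between $1-\frac1{2s}$ and $1-\frac1{2s+3}$.

## Discussion and Further Directions

With time slots, an algorithm that guarantees more than $1/2$ must be willing to depart from its calendar, and must learn more about the distributions than reservation values and expected maxima. To exceed $0.701$, it must also adapt its shortlist. With deadlines alone, it must give up the single threshold. These bounds concern restricted classes of algorithms, and they do not rule out better efficient algorithms outside those classes.

Three gaps remain.

- With deadlines that make rewards expire and no time slots, the guarantee of calendar strategies lies between $1/2$ and $0.778$ (Qin et al. 2026). Theorem 2 does not transfer, because a box whose reward lasts can also be opened late. It would be interesting to know whether the order-selection constant $0.745$ (Peng and Tang 2026) is attainable there.
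- For general time slots, we place the guarantee of shortlist strategies only between $1/2$ and $0.701$. Theorem 6 uses that opening a box does not change which boxes are available later.
- We do not know whether an oracle algorithm can reach the bound $1/2$ of Theorem 5.
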